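\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}

\title{Sample-Based Simulation of Bounded Volterra Series\\ for Quantum Testing and Local Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sample-based algorithm sees only a uniformly random subset of its input. Every classical property tester with constant query complexity can be converted into a sample-based tester of sublinear complexity. However, the known conversions decompose the sets of positions that the tester reads, so they do not apply to quantum testers, and the known classical simulation of quantum queries is adaptive. We prove that every $q$-query quantum tester on $n$ bits can be replaced by a classical tester that sees $n^{1-\Omega(1/q^3)}$ random positions. The proof treats the acceptance probability as a bounded Volterra series and evaluates it with an ensemble of small heads. Its main step is a pruning procedure that finds the influential inputs from samples alone, with exponentially small failure probability. As a consequence, a binary code with a $q$-query quantum relaxed local decoder must have length $k^{1+\Omega(1/q^3)}$ for $k$ message bits. We also construct properties that have $q$-query quantum testers and require $n^{1-O(1/q^2)}$ samples.
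\end{abstract}

\section{Introduction}

Property testers and local decoders draw conclusions about a large object from a few of its entries. Their efficiency usually depends on the freedom to choose those entries. A sample-based algorithm \cite{GGR,GR} has no such freedom: each entry is revealed independently with the same probability. This is the natural model for passively recorded data. It also lets one sample answer many questions at once, which makes conversions from queries to samples a basic source of lower bounds for codes.

For classical algorithms, such conversions are well developed. Goldreich and Ron \cite{GR} treated testers whose queries are individually almost uniform. Fischer, Lachish and Vasudev \cite{FLV} treated all nonadaptive constant-query testers. Dall'Agnol, Gur and Lachish \cite{DGL} converted adaptive $q$-query testers and relaxed decoders using $n^{1-1/O(q^2\log^2q)}$ samples, extending the coding lower bounds of \cite{KT,GL}. For linear relaxed locally decodable codes, Goldberg, Gur and Saraogi \cite{GGS} obtained the length bound $k^{1+\Omega(1/q)}$, close to the construction of \cite{BGHSV}. However, these arguments work with the sets of $q$ positions that an algorithm may read. A single quantum query can involve every position.

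Buhrman, Fortnow, Newman and R\"ohrig \cite{BFNR} asked whether a property can need $O(1)$ quantum queries but $\Omega(n)$ classical ones. Aaronson and Ambainis \cite{AA} stated that $q$ quantum queries can be simulated by $O(n^{1-1/(2q)})$ nonadaptive classical queries, but their proof had a gap \cite{AABDC}. Bravyi, Gosset, Grier and Schaeffer \cite{BGGS} established the bound by adaptive importance sampling, and its exponent is optimal \cite{BS,SSW}. Some adaptivity is necessary for general algorithms. Two quantum queries can decode a Hadamard-encoded address \cite{BV} and read the addressed bit, which $o(n)$ nonadaptive queries will usually miss. To our knowledge, it has remained open whether constant-query quantum \emph{testers} admit sublinear sample-based simulations, or even sublinear nonadaptive ones.

We answer this question positively with an algorithm that we call Pruned Head Sampling (PHS). It loosely resembles the Tensor Head Averaging scheme of Khoshnan, Petritsch and Bagley \cite{KPB}, who approximate a Volterra series by an ensemble of \emph{heads}, each restricted to a small subset of the inputs. Their analysis separates truncation, described by a coverage operator, from \emph{baking}, in which a head's coefficients are refitted to absorb omitted variables. The acceptance probability of a quantum algorithm is a Volterra series of low degree, and both effects have analogues here. Inverting the coverage operator accounts for inputs of small influence. Baking accounts for the few dominant inputs, which a sample is likely to miss.

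The difficulty lies between these two classes. Baking searches through exponentially many models, so it can overfit the sampling noise of moderately influential inputs. Those inputs must be removed. They are too numerous to guess, their identity depends on the unknown input, and removing some can make others influential. We show that $3d$ rounds of pruning suffice for a series of degree $d$. Our contributions are the following.

\begin{enumerate}
\item \textbf{High-Confidence Estimation:} A bounded series can be estimated from a sparse sample with failure probability $n^{-9s}$, after a set of inputs of size proportional to $s$ is erased (Theorem~\ref{thm:prune}).
\item \textbf{Sample-Based Simulation:} From $n^{1-\gamma/(50d^3)}$ samples, one can compute a number that lies, up to error $\gamma$, between the value of the series and its maximum over changes to $\sqrt n$ inputs (Theorem~\ref{thm:main}).
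\item \textbf{Quantum Testers and Decoders:} Every $q$-query quantum tester has a classical simulation with $n^{1-\Omega(1/q^3)}$ samples. Codes with $q$-query quantum relaxed decoders have length $k^{1+\Omega(1/q^3)}$. We know of no earlier superlinear bound for general constant $q$; for ordinary one-query quantum decoders, an exponential bound is due to Kerenidis and de Wolf \cite{KdW}.
\item \textbf{Lower Bound:} Some $q$-query quantum testers require $n^{1-O(1/q^2)}$ samples (Theorem~\ref{thm:lower}). Sample-based simulation therefore cannot reach the exponent $1-1/(2q)$ for large $q$.
\end{enumerate}

Several ingredients come from earlier work. Inverse-coverage weighting is the Horvitz--Thompson estimator \cite{HT}, also used in \cite{AA}. Enumerating the values of a small influential set is due to \cite{FLV}. Lemma~\ref{lem:blocks} is a form of the block sensitivity argument of Nisan and Szegedy \cite{NS}. Controlling a random polynomial through its derivatives follows Kim and Vu \cite{KV}, and we split random sums as in \cite{MS}. The new ingredient is the pruning procedure and its analysis. We use the terminology of \cite{KPB}, but none of its theorems.

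Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:alg} defines PHS. Section~\ref{sec:bounds} gives the error bounds, which Section~\ref{sec:quantum} applies to quantum algorithms. Every proof sketch is completed in the appendices.

\section{Preliminaries}\label{sec:prelim}

Throughout, $d\ge1$ and $n\ge3$. The symbol $C_d$ denotes a constant depending only on $d$, whose value may change between occurrences.

\subsection{Bounded Volterra Series and Sparse Norms}

Let $X=[-1,1]^n$. At a fixed time, a finite Volterra series is a polynomial in its $n$ lagged inputs.

\begin{definition}[Bounded Series and Envelope]
A bounded series of degree $d$ is a real polynomial $f$ of degree at most $d$ with $0\le f\le1$ on $X$. Its envelope is
\[
f^*(x)=\max\{f(x'):x'\in X\text{ differs from }x\text{ in at most }\sqrt n\text{ coordinates}\}.
\]
\end{definition}

Write $\bar y=(1,y)\in\R^{1+n}$, and identify an unbarred vector $v\in\R^n$ with $(0,v)$. The \emph{kernel} of $f$ is the symmetric $d$-linear form $T$ on $\R^{1+n}$ with $f(y)=T(\bar y,\dots,\bar y)$. It satisfies
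\begin{equation}\label{eq:kernel}
|T(u_1,\dots,u_d)|\le C_d\prod_t\|u_t\|_\infty .
\end{equation}
Indeed, for $y\in X$ the homogeneous parts $f_m(y)$ are the coefficients of the polynomial $\lambda\mapsto f(\lambda y)$, which is bounded by $1$ on $[-1,1]$. Hence $|f_m(y)|\le C_d$, and polarizing $\sum_m u_0^{d-m}f_m(y)$ gives \eqref{eq:kernel}. In particular, $|f(y)-f(y')|\le C_d\|y-y'\|_\infty$ on $X$.

A vector is \emph{$r$-sparse} if it lies in $X$ and has at most $r$ nonzero coordinates. For an $m$-linear form $F$ on $\R^n$, let $M_r(F)$ be the maximum of $|F(v_1,\dots,v_m)|$ over $r$-sparse arguments. By multilinearity, it is attained at vectors in $\{0,\pm1\}^n$. For $m=0$, the form is a scalar and $M_r(F)=|F|$.

\begin{definition}[Sparse Norm]
For an integer $\rho\ge1$, let
\[
\|F\|_\rho=\sup_{r\ge\rho}\sqrt{\rho/r}\;M_r(F),
\]
where $r$ ranges over integers.
\end{definition}

Since $M_r$ is nondecreasing in $r$, we have $\|F\|_{\rho'}\le\|F\|_\rho$ whenever $\rho'\le\rho$.

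\subsection{Samples, Testers and Decoders}

A \emph{$p$-random set} contains each index in $[n]$ independently with probability $p$. A \emph{sample-based algorithm of rate $p$} receives a $p$-random set $S$ and the values $(x_i)_{i\in S}$, and may use its own randomness. It sees $pn$ entries in expectation.

An \emph{$\varepsilon$-tester} for $\mathcal P\subseteq\{\pm1\}^n$ accepts members of $\mathcal P$ with probability at least $2/3$. It accepts strings at Hamming distance at least $\varepsilon n$ from $\mathcal P$ with probability at most $1/3$.

A \emph{relaxed decoder} of radius $R$ for a code $\mathcal C:\{0,1\}^k\to\{\pm1\}^n$ is given an index $i$ and query access to a string, and outputs $0$, $1$ or $\bot$ \cite{BGHSV}. On $\mathcal C(u)$, it outputs $u_i$ with probability at least $2/3$. On any string within distance $R$ of $\mathcal C(u)$, it outputs $1-u_i$ with probability at most $1/3$.

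Beals et al.\ \cite{BBCMW} proved that the probability of any given output of a $q$-query quantum algorithm is a multilinear polynomial of degree at most $2q$ in $x\in\{\pm1\}^n$. By multilinearity, this polynomial is a bounded series. For the same reason, its envelope at a Boolean point is its maximum over the Boolean Hamming ball of radius $\sqrt n$.

\section{The PHS Algorithm}\label{sec:alg}

The algorithm has one integer parameter $A\ge4$. Each of its heads is a $(1/A)$-random set, and the heads are independent.

\subsection{Masking and Coverage}

Let $P_S$ be the coordinate projection onto $S$. We write $v^J=v-P_Jv$ for the vector $v$ with the coordinates in $J$ \emph{erased}. For a form $F$, put
\[
(F\setminus I)(v_1,\dots,v_m)=F(v_1^I,\dots,v_m^I).
\]
This operation increases no sparse norm.

Fix a bounded series $g$ with kernel $T$, an input $x\in X$, and a set $J$, and let $y=x^J$. The coverage operator of a head is $\E P_S=A^{-1}\mathrm{Id}$. Thus $AP_Sy$ is an unbiased estimate of $y$, computable from $J$ and the inputs in the head.

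\begin{definition}[Local Forms and Head Estimates]
Let $S_1,\dots,S_d$ be heads and let $y_t=AP_{S_t}y$. For $0\le m\le d$, define
\begin{align*}
T_m^J(v_1,\dots,v_m)&=T(v_1^J,\dots,v_m^J,\bar y,\dots,\bar y),\\
\widehat T_m^J(v_1,\dots,v_m)&=T(v_1^J,\dots,v_m^J,\bar y_{m+1},\dots,\bar y_d).
\end{align*}
\end{definition}

Here $T_0^J=g(x^J)$. Up to normalization, $T_m^J$ is the $m$-th derivative of $g$ at $x^J$ in the directions that have not been erased.

\subsection{Pruning and Baking}

Pruning erases the coordinates on which a form is concentrated.

\begin{lemma}[Pruning a Form]\label{lem:form}
For every $m$-linear form $F$ with $m\ge1$ and every integer $\rho\ge1$, there is a set $I=I(F,\rho)$ with $|I|\le m\rho$ such that
\[
\|F\setminus I\|_{\rho'}\le2\sqrt{\rho'/\rho}\,\|F\|_\rho\qquad\text{for all integers }\rho'\ge1 .
\]
\end{lemma}

\begin{proof}[Proof Sketch]
Greedily erase the supports of sparse arguments on which $F$ is too large. Random signs combine disjoint arguments into a single one, which limits the total size erased. See Appendix~\ref{app:form}.
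\end{proof}

Baking changes the coefficients seen by the heads, by substituting trial values for a few inputs. Put $H=A^{7d}$.

\begin{definition}[Baked Series]
A pair $(K,\kappa)$ is admissible if $K\subseteq[n]$ satisfies $(|K|+1)(H+1)\le\sqrt n$, and $\kappa\in[-1,1]^K$ has entries that are multiples of $1/n$. The baked series $f_{K,\kappa}$ is obtained from $f$ by substituting $\kappa_i$ for the $i$-th variable, for each $i\in K$.
\end{definition}

We regard $f_{K,\kappa}$ as a bounded series of degree $d$ in all $n$ variables.

\subsection{Pseudocode for the PHS Algorithm}

Algorithm~\ref{alg:phs} draws its heads once. For each baked series, it prunes at decreasing scales and then estimates the value that remains. It returns the largest estimate.

\begin{algorithm}[ht]
\caption{Pruned Head Sampling (PHS)}\label{alg:phs}
\begin{algorithmic}[1]
\Require A bounded series $f$ of degree $d$ and an integer $A$
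\State Draw groups $0,\dots,3d$ of $d$ heads each, and read $x$ on their union
\Function{Estimate}{$g,s$}
\State $J\gets\emptyset$
\For{$k=0$ to $3d-1$}
\State $\rho\gets sA^{2(3d-k)}$
\State Compute $\widehat T_1^J,\dots,\widehat T_d^J$ for $g$ from group $k$
\State $J\gets J\cup\bigcup_{m=1}^dI(\widehat T_m^J,\rho)$ \Comment{Pruning}
\EndFor
\State \Return $\widehat T_0^J$, computed from group $3d$
\EndFunction
\State \Return $V=\max\textsc{Estimate}(f_{K,\kappa},|K|+1)$ over admissible $(K,\kappa)$ \Comment{Baking}
\end{algorithmic}
\end{algorithm}

\subsection{Sample Complexity Analysis}

There are $d(3d+1)\le4d^2$ heads, so their union is a random set of rate at most $4d^2/A$. A sample of any larger rate can be thinned to this rate. Each retained index can then be assigned to heads according to its conditional distribution. PHS is therefore a sample-based algorithm of rate $4d^2/A$: its rounds are rounds of computation on one fixed sample. We place no bound on its running time.

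\section{Finite-Sample Error Bounds}\label{sec:bounds}

\subsection{The Pruned Baseline}

We compare \textsc{Estimate} with the baseline $g(x^J)$, where $J$ is the set it erases. The next lemma will let us choose a baked series for which this erasure costs little.

\begin{lemma}[Disjoint Erasures]\label{lem:blocks}
If $f$ is a bounded series of degree $d$, $x\in X$, and $J_1,\dots,J_\ell$ are disjoint, then
\[
\sum_{j=1}^\ell\bigl(f(x)-f(x^{J_j})\bigr)\le d^2 .
\]
\end{lemma}

\begin{proof}
Erase each $J_j$ independently with probability $\lambda$, and let $h(\lambda)$ be the expected value of $f$. Each monomial meets at most $d$ of the sets, so $h$ is a polynomial of degree at most $d$. It maps $[0,1]$ into $[0,1]$, so Markov's inequality for polynomials gives $|h'(0)|\le d^2$. The sum in the statement is $-h'(0)$.
\end{proof}

\subsection{Error Decomposition Components}

Fix $g$, $x$, $J$ and $\rho$, and take a fresh group of heads. Write
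\[
\delta_m=\|T_m^J\|_\rho,\qquad E_m=\widehat T_m^J-T_m^J,\qquad L=A\bigl(1+\sqrt{4d+24}\,\ln n\bigr).
\]
The sampling error at each order is controlled by strictly higher orders.

\begin{lemma}[Sampling Error]\label{lem:noise}
With probability at least $1-d^22^dn^{-10\rho}$, we have, for all $0\le m\le d$,
\begin{equation}\label{eq:noise}
\|E_m\|_\rho\le2^d\sum_{j>m}L^{j-m}\delta_j .
\end{equation}
\end{lemma}

\begin{proof}[Proof Sketch]
Expand $E_m$ in the noise vectors $y_t-y$. With high probability, inserting one such vector into a form multiplies its sparse norm by at most $L$. See Appendix~\ref{app:noise}.
\end{proof}

Let $I=\bigcup_{m\ge1}I(\widehat T_m^J,\rho)$ be the set pruned in this round, and put $u=-P_Ix^J$. Since $x^{J\cup I}=x^J+u$, multilinearity gives the exact decomposition
\begin{equation}\label{eq:decomp}
T_m^{J\cup I}=\underbrace{\widehat T_m^J\setminus I}_{\text{pruned estimate}}-\underbrace{E_m\setminus I}_{\text{sampling error}}+\underbrace{\sum_{j>m}\binom{d-m}{j-m}\,T_j^J(\,\cdot\,,u,\dots,u)\setminus I}_{\text{shift of the base point}} .
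\end{equation}
The last term is how an erasure can create new influential inputs. Like the sampling error, it involves only higher orders. We exploit this triangular structure through the potential
\[
\Phi(J,\rho)=\sum_{m=1}^dA^{3m}\|T_m^J\|_\rho .
\]

\begin{lemma}[Contraction]\label{lem:contract}
Suppose that $A\ge C_d\ln n$ for a sufficiently large $C_d$, that $A^2$ divides $\rho$, and that \eqref{eq:noise} holds. Then
\[
\Phi(J\cup I,\rho/A^2)\le\frac3A\,\Phi(J,\rho).
\]
\end{lemma}

\begin{proof}[Proof Sketch]
Lemma~\ref{lem:form} shrinks the first term of \eqref{eq:decomp} by a factor $2/A$. The weights $A^{3m}$ absorb the other two. See Appendix~\ref{app:contract}.
\end{proof}

\subsection{Main Result: Sample-Based Simulation}

\begin{theorem}[High-Confidence Estimation]\label{thm:prune}
There is a constant $C_d$ such that the following holds whenever $n\ge C_d$ and $A\ge C_d\ln n$. For every bounded series $g$ of degree $d$, every $x\in X$ and every integer $s\ge1$, the final set $J$ of $\textsc{Estimate}(g,s)$ always has size at most $sA^{7d}$, and
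\[
\Pr\Bigl[\bigl|\textsc{Estimate}(g,s)-g(x^J)\bigr|>1/A\Bigr]\le n^{-9s}.
\]
\end{theorem}

\begin{proof}[Proof Sketch]
The potential starts below $C_dA^{3d}$, and $3d$ contractions bring it below $C_d$. Lemma~\ref{lem:noise} with $m=0$ then bounds the final error. See Appendix~\ref{app:prune}.
\end{proof}

The sampling rate in Theorem~\ref{thm:prune} does not depend on $s$. Higher confidence is paid for only by a larger erased set, and this is what makes the search over baked series affordable.

\begin{theorem}[Sample-Based Simulation of Bounded Series]\label{thm:main}
For every $d\ge1$ and $\gamma\in(0,1]$ there is an $n_0$ with the following property. Let $f$ be a bounded series of degree $d$ in $n\ge n_0$ variables. Then PHS with $A=\lfloor n^{\gamma/(48d^3)}\rfloor$ can be run on a sample of rate $n^{-\gamma/(50d^3)}$. For every $x\in X$, its output satisfies
\[
f(x)-\gamma\le V\le f^*(x)+\gamma
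\]
with probability at least $1-1/n$.
\end{theorem}

\begin{proof}[Proof Sketch]
By Theorem~\ref{thm:prune}, all the estimates are accurate simultaneously. Each approximates $f$ at a point near $x$, which gives the upper bound. Lemma~\ref{lem:blocks} provides an admissible $K$ outside which no erasure of size $(|K|+1)H$ lowers $f$ by much, which gives the lower bound. See Appendix~\ref{app:main}.
\end{proof}

The envelope cannot be replaced by $f$ itself, as $f(x)=(1+x_1)/2$ shows.

\section{Quantum Testers and Decoders}\label{sec:quantum}

For $q\ge1$, put $\alpha_q=1/(2800q^3)$. In both corollaries, $n$ is sufficiently large in terms of $q$ alone.

\begin{corollary}[Testers]\label{cor:test}
If $\mathcal P\subseteq\{\pm1\}^n$ has a $q$-query quantum $\varepsilon$-tester, then it has a classical sample-based $(\varepsilon+n^{-1/2})$-tester that sees $n^{1-\alpha_q}$ entries in expectation and errs with probability at most $1/n$.
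\end{corollary}

\begin{proof}
Let $f$ be the acceptance probability. Members of $\mathcal P$ have $f\ge2/3$. Strings at distance at least $\varepsilon n+\sqrt n$ from $\mathcal P$ have $f^*\le1/3$. Apply Theorem~\ref{thm:main} with $d=2q$ and $\gamma=1/7$, and accept when $V>1/2$.
\end{proof}

\begin{corollary}[Codes]
If $\mathcal C:\{0,1\}^k\to\{\pm1\}^n$ has a $q$-query quantum relaxed decoder of radius at least $\sqrt n$, then $k\le2n^{1-\alpha_q}$.
\end{corollary}

\begin{proof}
Let $f_i$ be the probability that the decoder outputs $1$ on index $i$. At $\mathcal C(u)$, we have $f_i\ge2/3$ if $u_i=1$, and $f_i^*\le1/3$ if $u_i=0$. As above, one sample of rate $n^{-\alpha_q}$ determines each $u_i$ with error probability at most $1/n$.

Take $u$ uniform. By Fano's inequality, the sample has mutual information at least $k/2$ with $u$. The sampled positions are independent of $u$, so this information is at most the expected number of sampled bits, which is $n^{1-\alpha_q}$.
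\end{proof}

The code need not be linear, and the decoder may be adaptive and have two-sided error. We next show that the exponent in Corollary~\ref{cor:test} must decay at least quadratically.

\begin{theorem}[Lower Bound]\label{thm:lower}
For every $m\ge1$ and infinitely many $n$, there is a property $\mathcal P\subseteq\{\pm1\}^n$ such that:
\begin{enumerate}
\item A three-query quantum algorithm always accepts members of $\mathcal P$, and rejects any string at distance $\varepsilon n$ from $\mathcal P$ with probability at least $2\varepsilon/m$.
\item Every sample-based $(1/4)$-tester for $\mathcal P$ has rate greater than $n^{-3/m}/2$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof Sketch]
Share a secret recursively along a tree of depth $m$, and store every share in Hadamard-encoded form. Three queries check a node against two of its children. A sparse sample almost never reveals anything about the secret. See Appendix~\ref{app:lower}.
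\end{proof}

Amplitude amplification \cite{BHMT} distinguishes rejection probability $0$ from rejection probability at least $\beta$, with bounded error, using $O(\beta^{-1/2})$ runs of an algorithm and its inverse. For fixed $\varepsilon$, the property above therefore has a quantum $\varepsilon$-tester with $q=O(\sqrt m)$ queries, and it requires $n^{1-O(1/q^2)}$ samples.

The example also shows that the linear dependence of the exponent on $\gamma$ in Theorem~\ref{thm:main} is optimal. The three-query algorithm gives a series of degree $6$ with $f=1$ on $\mathcal P$. For $n\ge64$, it has $f^*\le1-1/(4m)$ at distance at least $n/4$ from $\mathcal P$. Accuracy $\gamma=1/(9m)$ thus requires rate greater than $n^{-27\gamma}/2$.

\section{Conclusion}

Every property testable with a constant number of quantum queries is testable from a polynomially small fraction of its bits, chosen uniformly at random. The proof uses only the degree and boundedness of the acceptance probability. It handles dominant inputs by baking, intermediate inputs by pruning, and the rest by inverting the coverage of random heads.

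We have not determined the best saving in the exponent, which lies between $\Omega(1/q^3)$ and $O(1/q^2)$. The extra factor of $q$ arises because pruning spans $O(q)$ scales, all of which must fit between two of the $O(q^2)$ scales at which erasures can matter. For classical testers, the bounds of \cite{FLV,DGL} remain stronger than ours.

\appendix

\section{Full Proofs of the Error Bounds}

\subsection{Proof of Lemma~\ref{lem:form}}\label{app:form}

\begin{proof}
Let $N=\|F\|_\rho$; we may assume $N>0$. It suffices to find $I$ with $|I|\le m\rho$ and
\begin{equation}\label{eq:profile}
M_r(F\setminus I)\le2N\sqrt{r/\rho}\qquad\text{for all }r\ge1 .
\end{equation}
For $r\ge\rho$, this holds for every $I$.

Start with $I=\emptyset$. If \eqref{eq:profile} fails at step $j$, there are an integer $1\le r_j<\rho$ and $r_j$-sparse vectors $v_1^{(j)},\dots,v_m^{(j)}$, supported outside $I$, such that
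\[
a_j=F(v_1^{(j)},\dots,v_m^{(j)})\quad\text{satisfies}\quad|a_j|>2N\sqrt{r_j/\rho}\ge2Nr_j/\rho .
\]
Add their supports to $I$, which increases $|I|$ by at most $mr_j$. We claim that $\sum_jr_j$ never exceeds $\rho$. The process then stops with the required set.

Suppose that the sum first exceeds $\rho$ at step $\ell$. It is then at most $2\rho$. Choose independent uniform signs $\sigma_{j,t}$ for $j\le\ell$ and $t<m$, and set
\[
\sigma_{j,m}=\operatorname{sign}(a_j)\prod_{t<m}\sigma_{j,t},\qquad w_t=\sum_{j\le\ell}\sigma_{j,t}v_t^{(j)}\quad(1\le t\le m).
\]
Vectors from different steps have disjoint supports, so each $w_t$ is $2\rho$-sparse. In the expansion of $\E F(w_1,\dots,w_m)$, a term survives only if all its arguments come from the same step. Hence
\[
2N<\sum_{j\le\ell}|a_j|=\E F(w_1,\dots,w_m)\le M_{2\rho}(F)\le\sqrt2\,N,
\]
a contradiction.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:noise}}\label{app:noise}

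We first insert a single noise vector.

\begin{lemma}\label{lem:slot}
Let $F$ be an $(m+1)$-linear form with $0\le m<d$. Let $\xi\in\R^n$ have independent mean-zero coordinates with $|\xi_i|\le A$. Then, with probability at least $1-n^{-10\rho}$,
\[
\|F(\,\cdot\,,\xi)\|_\rho\le L\|F\|_\rho .
\]
\end{lemma}

\begin{proof}
Let $N=\|F\|_\rho$. Fix $r\ge\rho$ and $r$-sparse vectors $v_1,\dots,v_m\in\{0,\pm1\}^n$. Write $F(v_1,\dots,v_m,\xi)=\sum_ic_i\xi_i$, and number the coordinates so that $|c_1|\ge|c_2|\ge\cdots$.

For $j\ge r$, take the last argument of $F$ to be the vector of signs of the $j$ largest coefficients. This gives $\sum_{i\le j}|c_i|\le N\sqrt{j/\rho}$, and so $|c_j|\le N/\sqrt{j\rho}$ for $r\le j\le n$. Therefore
\[
\Bigl|\sum_{i\le r}c_i\xi_i\Bigr|\le AN\sqrt{r/\rho},\qquad\sum_{i>r}c_i^2\le\frac{N^2\ln n}{\rho}.
\]
Hoeffding's inequality bounds $\Pr[|\sum_{i>r}c_i\xi_i|>\tau]$ by $2\exp(-\tau^2/(2A^2\sum_{i>r}c_i^2))$. Take $\tau=AN\sqrt{r/\rho}\,\sqrt{4d+24}\,\ln n$. Then
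\[
|F(v_1,\dots,v_m,\xi)|\le LN\sqrt{r/\rho}
\]
except with probability $2n^{-(2d+12)r}$.

There are at most $(2n+1)^{rm}\le n^{2dr}$ choices of $(v_1,\dots,v_m)$. The total failure probability is thus at most $\sum_{r\ge\rho}2n^{-12r}\le n^{-10\rho}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
Put $\xi_t=y_t-y$. These vectors are independent, vanish on $J$, and satisfy the hypotheses of Lemma~\ref{lem:slot}. Since $\bar y_t=\bar y+\xi_t$ and $T$ is symmetric,
\[
E_m=\sum_{\emptyset\ne U\subseteq\{m+1,\dots,d\}}T^J_{m+|U|}\bigl(\,\cdot\,,(\xi_t)_{t\in U}\bigr).
\]
For each term, insert the noise vectors one at a time, applying Lemma~\ref{lem:slot} conditionally on those already inserted. If no application fails, the term has sparse norm at most $L^{|U|}\delta_{m+|U|}$, and \eqref{eq:noise} follows. Since $E_d=0$, there are at most $d^22^d$ applications in all.
\end{proof}

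\subsection{Proof of Lemma~\ref{lem:contract}}\label{app:contract}

\begin{proof}
Let $\rho'=\rho/A^2$ and $m\ge1$. We bound the three terms of \eqref{eq:decomp} in the norm $\|\cdot\|_{\rho'}$.

\emph{The pruned estimate.} Since $I\supseteq I(\widehat T_m^J,\rho)$, Lemma~\ref{lem:form} gives
\[
\|\widehat T_m^J\setminus I\|_{\rho'}\le\frac2A\bigl(\delta_m+\|E_m\|_\rho\bigr).
\]

\emph{The sampling error.} Monotonicity gives $\|E_m\setminus I\|_{\rho'}\le\|E_m\|_\rho$.

\emph{The shift.} The vector $u$ is $d^2\rho$-sparse. For $j>m$, $r\ge\rho'$ and $r$-sparse $v_1,\dots,v_m$,
\[
\sqrt{\rho'/r}\;\bigl|T_j^J(v_1,\dots,v_m,u,\dots,u)\bigr|\le\delta_j\sqrt{\frac{\rho'\max(r,d^2\rho)}{r\rho}}\le d\,\delta_j .
\]

Combining these bounds with \eqref{eq:noise} yields
\[
\|T_m^{J\cup I}\|_{\rho'}\le\frac2A\delta_m+B\sum_{j>m}L^{j-m}\delta_j,\qquad B=(d+3)2^d .
\]
Put $\theta=L/A^3$. For $A\ge C_d\ln n$ we have $2B\theta\le1/A$, and in particular $\theta\le1/2$. Multiplying by $A^{3m}$ and summing over $m$ gives
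\[
\Phi(J\cup I,\rho')\le\frac2A\Phi(J,\rho)+B\sum_{j=1}^dA^{3j}\delta_j\sum_{i\ge1}\theta^i\le\frac3A\Phi(J,\rho).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:prune}}\label{app:prune}

\begin{proof}
Let $\rho_k=sA^{2(3d-k)}$, and let $J_k$ be the erased set when group $k$ is used. Thus $J_0=\emptyset$, $J_{3d}=J$ and $\rho_{3d}=s$. By Lemma~\ref{lem:form},
\[
|J|\le d^2\sum_k\rho_k\le2d^2sA^{6d}\le sA^{7d}.
\]

The set $J_k$ depends only on earlier groups, so Lemma~\ref{lem:noise} applies conditionally on them. Hence \eqref{eq:noise} holds for every pair $(J_k,\rho_k)$, $0\le k\le3d$, except with probability
\[
(3d+1)d^22^dn^{-10s}\le n^{-9s}.
\]
Assume that it does. By \eqref{eq:kernel}, $\Phi(\emptyset,\rho_0)\le C_dA^{3d}$. Applying Lemma~\ref{lem:contract} $3d$ times gives $\Phi(J,s)\le C_d$. Finally, \eqref{eq:noise} with $m=0$ and $\theta=L/A^3\le1$ gives
\[
|\widehat T_0^J-g(x^J)|\le2^d\sum_{j\ge1}\theta^jA^{3j}\|T_j^J\|_s\le2^d\theta\,\Phi(J,s)\le\frac{C_d\ln n}{A^2}.
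\]
This is at most $1/A$ when the constant in the hypothesis is large enough.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
For $n\ge n_0(d,\gamma)$, the hypotheses of Theorem~\ref{thm:prune} hold, and $4d^2/A\le n^{-\gamma/(50d^3)}$. This gives the stated rate.

\emph{Simultaneous accuracy.} At most $(n(2n+1))^k\le n^{3k}$ admissible pairs have $|K|=k$. By Theorem~\ref{thm:prune}, the probability that some call to \textsc{Estimate} has error greater than $1/A$ is at most
\[
\sum_{k\ge0}n^{3k}n^{-9(k+1)}\le1/n .
\]
Assume that no call does.

\emph{Upper bound.} The call for $(K,\kappa)$ erases a set $J$ with $|J|\le(|K|+1)H$. Its baseline $f_{K,\kappa}(x^J)$ is the value of $f$ at a point of $X$ that differs from $x$ only on $K\cup J$. Admissibility gives $|K\cup J|\le\sqrt n$. Hence $V\le f^*(x)+1/A\le f^*(x)+\gamma$.

\emph{Lower bound.} Start with $K=\emptyset$. As long as there is a set $D$, disjoint from $K$, with
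\[
|D|\le(|K|+1)H\qquad\text{and}\qquad f(x^D)<f(x)-\gamma/2,
\]
add $D$ to $K$. The added sets are disjoint, so by Lemma~\ref{lem:blocks} the process stops after $\ell\le2d^2/\gamma$ steps. Each step multiplies $|K|+1$ by at most $H+1\le A^{8d}$. The final set therefore satisfies
\[
(|K|+1)(H+1)\le A^{8d(\ell+1)}\le A^{24d^3/\gamma}\le\sqrt n .
\]

Let $\kappa$ be $(x_i)_{i\in K}$ rounded to multiples of $1/n$. The pair $(K,\kappa)$ is admissible. Whatever set $J$ its call erases, the stopping rule gives $f(x^{J\setminus K})\ge f(x)-\gamma/2$. By the Lipschitz bound following \eqref{eq:kernel}, $f_{K,\kappa}(x^J)$ is within $C_d/n$ of $f(x^{J\setminus K})$. For large $n$, we conclude that
\[
V\ge f(x)-\gamma/2-C_d/n-1/A\ge f(x)-\gamma.\qedhere
\]
\end{proof}

\section{Proof of the Lower Bound}\label{app:lower}

\subsection{Setup}

The construction iterates Shamir's secret sharing \cite{Sh} with threshold two. Let $Q\ge2m+1$ be a power of two, and let $\F$ be the field with $Q$ elements. Consider the tree of depth $m$ in which each internal node $v$ has children $(v,t)$ for $t\in\F\setminus\{0\}$. A labeling $a$ of the nodes by elements of $\F$ is \emph{consistent} if every internal node has a slope $\sigma_v\in\F$ with
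\[
a(v,t)=a(v)+t\sigma_v\qquad\text{for all }t\ne0 .
\]
Consistent labelings form a vector space.

An input assigns to every non-root node $v$ a block $x_v\in\{\pm1\}^{\F}$. Its length is
\[
n=Q\sum_{j=1}^m(Q-1)^j\ge Q^{m+1}(1-m/Q)\ge Q^m .
\]
Let $\chi_c(w)=(-1)^{\operatorname{Tr}(cw)}$, $c\in\F$, be the additive characters. The \emph{encoding} of a labeling $a$ has blocks $\chi_{a(v)}$. The property $\mathcal P$ consists of the encodings of consistent labelings with root label $0$, with each block multiplied by an arbitrary sign.

\subsection{The Quantum Test}

One quantum query to a block, followed by a Fourier transform and a measurement, returns $c$ with probability $\widehat x_v(c)^2$, where $\widehat x_v(c)=Q^{-1}\sum_wx_v(w)\chi_c(w)$ \cite{BV}. We call this \emph{reading} $v$. Reading the root returns $0$.

The test picks a uniform level $j\in\{0,\dots,m-1\}$, a uniform node $v$ on that level, and independent uniform $t,t'\ne0$. It reads $v$, $(v,t)$ and $(v,t')$ independently, obtaining $c$, $b$ and $b'$. It accepts if $(b-c)/t=(b'-c)/t'$.

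\begin{proof}[Proof of Theorem~\ref{thm:lower}, part 1]
On a member of $\mathcal P$, every reading returns the label, so the test accepts.

For an arbitrary input, we define a consistent labeling $a$ from the root down, starting with label $0$. Given $a(v)$, let $\mu_v$ be the distribution of $(b-a(v))/t$, where $t$ is uniform and $b$ is read from $(v,t)$. Take $\sigma_v$ to be a most likely value under $\mu_v$.

Let $e(v)$ be the probability that reading $v$ does not return $a(v)$. Let $\beta_v$ be the rejection probability when $v$ is chosen. If the reading of $v$ is $a(v)$, the test rejects with probability $1-\sum_\sigma\mu_v(\sigma)^2$. Hence
\[
\E_t\,e(v,t)=1-\mu_v(\sigma_v)\le1-\sum_\sigma\mu_v(\sigma)^2\le\beta_v+e(v).
\]
Average this over each level and sum over the levels. The mean of $e(v)$ on every level is then at most $m\beta$, where $\beta$ is the overall rejection probability.

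The relative distance from $x_v$ to the nearer of $\pm\chi_{a(v)}$ is
\[
\frac{1-|\widehat x_v(a(v))|}{2}\le\frac{1-\widehat x_v(a(v))^2}{2}=\frac{e(v)}2 .
\]
The input is therefore within distance $m\beta n/2$ of $\mathcal P$, so $\beta\ge2\varepsilon/m$.
\end{proof}

\subsection{Indistinguishability from Samples}

\begin{proof}[Proof of Theorem~\ref{thm:lower}, part 2]
For $c\in\{0,1\}$, let $\mathcal D_c$ be the distribution of the encoding of a uniform consistent labeling with root label $c$. Then $\mathcal D_0$ is supported on $\mathcal P$.

\emph{Distance.} In a consistent labeling, a node with a nonzero label has at most one child labeled zero. Two consistent labelings with different root labels therefore differ on at least a fraction $(1-1/(Q-1))^m\ge1/2$ of every level. Distinct characters, with either sign, differ in half of their positions. So every string in the support of $\mathcal D_1$ is at distance at least $n/4$ from $\mathcal P$.

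\emph{Exposure.} Take a sample of rate $p\le1/(2Q^3)$. Call a node \emph{touched} if the sample meets its block. Call it \emph{exposed} if it is touched or has at least two exposed children. Distinct subtrees are sampled independently. By induction from the leaves, every node is exposed with probability at most $2pQ$, because
\[
pQ+\binom{Q-1}2(2pQ)^2\le2pQ .
\]
In particular, the root is exposed with probability at most $Q^{-2}<1/3$.

\emph{Hiding.} We claim that if $v$ is not exposed, then for every $c\in\F$ its subtree has a consistent labeling that equals $c$ at $v$ and vanishes on all touched nodes. This is clear for a leaf. An internal node that is not exposed is untouched and has at most one exposed child. If $(v,t_0)$ is such a child, take the slope $-c/t_0$ and label that child's whole subtree zero. Otherwise take any slope. The remaining children are handled by induction.

Fix a set of sampled positions for which the root is not exposed. Adding the labeling given by the claim with $c=1$ is a bijection from labelings with root label $0$ to labelings with root label $1$, and it preserves every sampled entry. The samples under $\mathcal D_0$ and $\mathcal D_1$ thus have total variation distance less than $1/3$. A $(1/4)$-tester must separate them by at least $1/3$, so its rate exceeds $1/(2Q^3)\ge n^{-3/m}/2$.
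\end{proof}

\end{document}
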